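\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EXP}{\mathrm{EXP}}
\newcommand{\NEXP}{\mathrm{NEXP}}
\newcommand{\PNEXP}{\mathrm{P}^{\mathrm{NEXP}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\calT}{\mathcal{T}}
\allowdisplaybreaks

\begin{document}

\title{\bf How hard is it to make simple ordinal peer grading optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ordinal peer grading, every student ranks a bundle of $k$ exam papers and a rule merges these rankings. Caragiannis, Krimpas, and Voudouris introduced type-ordering rules, which judge a paper by the multiset of ranks it receives. Given a noise matrix that describes the graders, they optimize over these rules by solving feedback arc set on an exponentially large graph. The strongly connected components of this graph were small in their experiments with $k=6$. We determine how far this optimization can be taken, in their infinite-population model and with the fraction of misordered pairs as the error. For both their Mallows and their random utility graders, a single component covers almost all students as $k\to\infty$. For the latter graders, their algorithm then exceeds the optimal error by a factor of $\Omega(\sqrt{k}/\log k)$. When $k$ is part of the input, deciding how an optimal rule compares two papers is $\PNEXP$-complete. This holds even for graders who make a mistake with probability at most $2^{-k}$, although Borda is optimal when they make none. In contrast, for every noise matrix and fixed $\varepsilon>0$, a randomized algorithm finds a rule with expected error within a factor $1+\varepsilon$ of the best type-ordering rule, in expected time polynomial in the size of the matrix.
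\end{abstract}

\section{Introduction}\label{sec:intro}
An online course with tens of thousands of students cannot afford professional grading of essays or proofs. {\em Ordinal peer grading} asks each student to rank a bundle of $k$ exam papers, and combines the results into a ranking of the whole class. \citet{CKV15} proved that Borda misorders only an $O(1/k)$ fraction of the pairs when the students grade correctly and the bundles overlap little.

Real students make mistakes, and the rule should depend on which mistakes they make. \citet{CKV16} proposed a general way to choose it. The graders are summarized by a $k\times k$ {\em noise matrix}. The {\em type} of a paper is the multiset of its $k$ ranks, and a {\em type-ordering rule} sorts the papers according to a fixed ordering of the types. They showed that Borda is the best such rule for perfect graders. For other graders, they reduced the search for the best rule to an instance of feedback arc set (FAS) with one node per type.

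Their algorithm splits this instance into strongly connected components, solves the small components by brute force, and uses Borda inside the large ones. For $k=6$, the components were small and the resulting rules were essentially optimal. The authors expressed the belief that this structure is present in every practical scenario. Their work leaves two natural questions. Does the structure persist as the bundles grow? And is solving FAS really necessary?

Known hardness results do not settle the second question. FAS is NP-hard on tournaments \citep{A06}, and even on the instances obtained by aggregating three rankings \citep{P26}. These results concern instances that are written down explicitly. Here, only $k^2$ numbers determine all the weights among nearly $4^k$ nodes, through integrals of products of polynomials. One could hope that such rigid instances are solvable in time polynomial in the number of types, or even by a formula.

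We answer both questions. Throughout, we use the infinite-population model of \citet{CKV16} and their basic objective, which counts all pairs of papers equally. We first consider their two synthetic populations, the Mallows graders and the random utility (RUM) graders. For both, as $k\to\infty$, one component contains exponentially many types and the papers of almost all students (Theorem~\ref{thm:giant}). So, their algorithm ends up using Borda on almost the entire class. For RUM graders, its error is $\Omega(1/\sqrt{k})$, while the best type-ordering rule has error $O(\log k/k)$ (Theorem~\ref{thm:loss}). These statements are asymptotic and do not affect the computations reported for $k=6$.

Our main result is that no better exact algorithm can be efficient. Deciding whether an optimal rule puts one given type ahead of another is complete for $\PNEXP$, the class of problems solvable in polynomial time with an oracle for nondeterministic exponential time (Theorem~\ref{thm:hard}). This excludes polynomial time unconditionally. It also excludes time polynomial in the {\em number of types}, unless $\EXP=\NEXP$. The graders in our construction return the correct ranking with probability at least $1-2^{-k}$, and otherwise exchange a single pair of papers. Every optimal rule for them refines Borda, and the whole difficulty lies in breaking its ties. The main step of the proof shows that such graders can realize an arbitrary antisymmetric quadratic polynomial as the preference between tied types. The result is an exponential counterpart of the completeness of Kemeny elections for parallel access to NP \citep{HSV05}.

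The hard instances rely on tiny differences in performance, and this is unavoidable. For every fixed $\varepsilon>0$, we compute a rule with expected error at most $1+\varepsilon$ times the optimum, in expected time polynomial in the size of the noise matrix (Theorem~\ref{thm:ptas}). \citet{CKV16} pointed out that the approximation scheme of \citet{KS07} applies to their graph, but building that graph already takes exponential time. We run the scheme on a sample of types and extend its output to all types.

Section~\ref{sec:prelim} contains the definitions. The giant component is presented in Section~\ref{sec:giant}, the hardness result in Section~\ref{sec:hard}, and the approximation scheme in Section~\ref{sec:ptas}. Section~\ref{sec:open} lists open problems. Supporting estimates and a standard reduction appear in the appendices.

\section{Preliminaries}\label{sec:prelim}
We recall the framework of \citet{CKV16} in a form that is convenient for our proofs.

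\subsection{Graders and types}
An exam paper is identified with its position $x\in[0,1]$ in the ground truth, where smaller is better. The position $X$ of a random paper is uniform. A noise matrix $P=(p_{ij})$ is a doubly stochastic $k\times k$ matrix. Its entry $p_{ij}$ is the probability that the $j$-th best paper of a bundle receives rank $i$. Paper $x$ receives $k$ independent ranks, each equal to $i$ with probability
\[
q_i(x)=\sum_{j=1}^k p_{ij}b_j(x),\qquad\text{where}\quad b_j(x)=\binom{k-1}{j-1}x^{j-1}(1-x)^{k-j}.
\]
The set $\calT_k$ of types has $\binom{2k-1}{k}<4^k$ elements. If rank $i$ occurs $d_i$ times in the type $\sigma=(\sigma_1,\dots,\sigma_k)$, then paper $x$ gets this type with probability
\[
\theta_\sigma(x)=N(\sigma)\prod_{i=1}^k q_i(x)^{d_i},\qquad\text{where}\quad N(\sigma)=\frac{k!}{d_1!\cdots d_k!}.
\]
The {\em posterior} of $\sigma$ is the distribution on $[0,1]$ with density proportional to $\theta_\sigma$.

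A {\em Mallows grader} has a quality $\xi$ that is uniform in $[1/2,1]$. She returns a ranking with $h$ inversions with probability proportional to $((1-\xi)/\xi)^h$. A {\em RUM grader} has a quality $\xi$ that is uniform in $[0,1]$, and her $k$ papers have independent uniform values. Independently for each paper, she uses its value as its score with probability $\xi$, and a fresh uniform number otherwise. She then sorts by score. The Mallows and RUM noise matrices are obtained by averaging over all this randomness.

\subsection{The optimization problem}
A type-ordering rule is a strict ordering $\succ$ of $\calT_k$. Papers of the same type are ordered at random. The error $\err(\succ)$ is the probability that two independent random papers are misordered, and $\OPT$ is the least error of a type-ordering rule. Define the antisymmetric form
\[
\langle f,g\rangle=\int_0^1\!\!\int_0^1\sgn(y-x)f(x)g(y)\ud y\ud x
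\]
and the {\em margin} $M(\sigma,\tau)=\langle\theta_\sigma,\theta_\tau\rangle$. In the notation of \citet{CKV16}, the margin is $W(\sigma,\tau)-W(\tau,\sigma)$. The probability of ordering a pair correctly exceeds the probability of misordering it by $2\sum_{\sigma\succ\tau}M(\sigma,\tau)$. Hence,
\begin{equation}\label{eq:err}
\err(\succ)=\frac12-\sum_{\sigma\succ\tau}M(\sigma,\tau).
\end{equation}
The {\em auxiliary graph} on $\calT_k$ has an edge $\sigma\to\tau$ when $M(\sigma,\tau)>0$. Equivalently, a draw from the posterior of $\sigma$ is smaller than an independent draw from the posterior of $\tau$ with probability above $1/2$. The algorithm of \citet{CKV16} works with the strongly connected components of this graph.

We call an ordering of a set of types {\em optimal} if it maximizes the sum in (\ref{eq:err}) over that set.

\begin{lemma}\label{lem:blocks}
Suppose that a set of types is partitioned into a sequence of blocks, and that $M(\sigma,\tau)>0$ whenever $\sigma$ is in an earlier block than $\tau$. Then every optimal ordering of the set lists the blocks in sequence and is optimal within each block.
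\end{lemma}

\begin{proof}
These are exactly the orderings that simultaneously maximize the contribution of every block and of every pair of types from different blocks.
\end{proof}

\section{A giant component for Mallows and RUM graders}\label{sec:giant}
In both populations, a paper occasionally receives a rank that is far from the correct one. So, a type with many good ranks and many bad ranks has two competing explanations. We use such types to build intransitive triples of random variables, in the manner of \citet{ST59}. A quantity is {\em negligible} if it is $k^{-\omega(1)}$.

\subsection{Almost all students are in one component}
We need the following estimates, which are proved in Appendix~\ref{app:estimates}.

\begin{lemma}\label{lem:estimates}
Let $r=2$ for the Mallows noise matrix and $r=1$ for the RUM noise matrix. Fix $0<\gamma<1/400$. As $k\to\infty$, uniformly in $i$ and $x$,
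\begin{enumerate}
\item[(a)] $q_i(x)\geq k^{-r-o(1)}$ for $x\in[\gamma,1-\gamma]$;
\item[(b)] $q_i(x)\leq k^{-r+o(1)}$ for $x\in[0,1]$ with $|x-i/k|\geq\gamma$;
\item[(c)] the integral of $q_i$ over $\{x\in[0,1]:|x-i/k|\leq k^{-1/3}\}$ is at least $1/(3k)$;
\item[(d)] $q_{i+1}(x)=(1+o(1))q_i(x)$ for $x\in[\gamma,1-\gamma]$ and $i<k$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:giant}
Consider the Mallows or the RUM noise matrix, and let $k\to\infty$. The auxiliary graph has a strongly connected component that has $2^{\Omega(k)}$ types and contains the type of a random paper with probability $1-o(1)$.
\end{theorem}

\begin{proof}
Fix $\gamma$ as in Lemma~\ref{lem:estimates}. Write $L_\sigma=\theta_\sigma/N(\sigma)$ and $I_i=(i/k-\gamma,i/k+\gamma)$. Suppose that $\sigma$ has $h\geq1$ entries equal to $i$, where $2\gamma\leq i/k\leq1-2\gamma$. Integrate $L_\sigma$ over the window in (c). Bounding the other $k-h$ factors by (a) and applying Jensen's inequality to $q_i^h$, we get
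\begin{equation}\label{eq:peak}
\int_0^1L_\sigma(x)\ud x\geq k^{-r(k-h)-o(k)}\cdot2k^{-1/3}\left(\frac{k^{-2/3}}{6}\right)^h\geq k^{-rk+(r-2/3)h-o(k)}.
\end{equation}

Take two such ranks $i<i'$ with disjoint intervals $I_i$ and $I_{i'}$, and fix $p\in(0,1)$. We claim that some type has posterior mass $p+o(1)$ on $I_i$ and $1-p+o(1)$ on $I_{i'}$. Transform $(i,\dots,i)$ into $(i',\dots,i')$ by moving the entries from $i$ to $i'$ one at a time, in steps of one. Every type on this path has at least $k-1$ entries in $\{i,i'\}$. By (b), it satisfies $L_\sigma\leq k^{-rk+o(k)}$ outside $I_i\cup I_{i'}$. Since (\ref{eq:peak}) applies with $h\geq(k-1)/2$, its posterior has mass $1-o(1)$ on this union. In the same way, the first posterior on the path is concentrated on $I_i$ and the last one on $I_{i'}$. By (d), each step changes the ratio of the two masses by a factor $1+o(1)$. The first type for which this ratio drops below $p/(1-p)$ proves the claim.

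Use the claim to choose two types:
\begin{itemize}
\item $\tau_1$ has mass $0.4+o(1)$ on $I_{\lceil3\gamma k\rceil}$ and mass $0.6+o(1)$ on $I_{\lceil(1-6\gamma)k\rceil}$;
\item $\tau_2$ has mass $0.6+o(1)$ on $I_{\lceil6\gamma k\rceil}$ and mass $0.4+o(1)$ on $I_{\lceil(1-3\gamma)k\rceil}$.
\end{itemize}
Call a type $\sigma$ {\em central} if its posterior has mass at least $0.9$ on $[8\gamma,1-8\gamma]$. Compare independent draws from the three posteriors. Up to $o(1)$, a central $\sigma$ beats $\tau_1$ with probability at least $0.9\cdot0.6=0.54$, type $\tau_1$ beats $\tau_2$ with probability $0.4+0.6\cdot0.4=0.64$, and $\tau_2$ beats $\sigma$ with probability at least $0.54$. Hence, for large $k$, the cycle $\sigma\to\tau_1\to\tau_2\to\sigma$ exists for every central $\sigma$, and all central types lie in one component.

The posterior mass outside $[8\gamma,1-8\gamma]$ has expectation $16\gamma$. By Markov's inequality, a random paper has a central type with probability at least $1-160\gamma>1/2$. So, the central types lie in the most probable component. Its probability tends to $1$ because $\gamma$ is arbitrary.

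Finally, consider the types with $\lfloor k/20\rfloor$ arbitrary entries and all other entries equal to $i=\lfloor k/2\rfloor$. There are $2^{\Omega(k)}$ of them. Each has $L_\sigma\leq k^{-0.95rk+o(k)}$ outside $I_i$. Since $0.95(r-2/3)>0.05r$, inequality (\ref{eq:peak}) shows that they are central for large $k$.
\end{proof}

\subsection{The cost of falling back on Borda}
Let $J_i$ denote the true rank of the paper to which a random grader gives rank $i$, so that $\Pr[J_i=j]=p_{ij}$. The next lemma is also proved in Appendix~\ref{app:estimates}.

\begin{lemma}\label{lem:rum}
The RUM noise matrix is symmetric. For every $i$, the distribution of $J_i$ is an equal mixture of two cases. In the {\em kept} case, $\E[J_i]=i+O(1)$, and $|J_i-i|\leq\sqrt{k}\ln k$ except with negligible probability. In the {\em redrawn} case, $J_i\in\{J^*-1,J^*\}$ for a random variable $J^*$ that is uniform in $[k+1]$.
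\end{lemma}

\begin{theorem}\label{thm:loss}
For the RUM noise matrix, every rule that orders the component of Theorem~\ref{thm:giant} by Borda score has error $\Omega(1/\sqrt{k})$, whereas $\OPT=O(\log k/k)$.
\end{theorem}

\begin{proof}
By symmetry, a rank $R$ of paper $x$ can be generated by drawing $j$ with probability $b_j(x)$ and setting $R=J_j$. Let $w=2\sqrt{k}\ln k$. In the kept case, $R$ has mean $kx+O(1)$, and $|R-kx|\leq w$ except with negligible probability. In the redrawn case, $R$ is within one of $J^*$. Overall, $R$ has mean $k(x/2+1/4)+O(1)$ and variance $\Theta(k^2)$.

For the lower bound, divide $[0,1]$ into $m=\lceil\sqrt{k}\rceil$ equal intervals. Let $x$ lie in an interval with midpoint $z$. The sum of its ranks has standard deviation $\Theta(k^{3/2})$ and mean within $O(k^{3/2})$ of $s_z=k^2(z/2+1/4)$. By the Berry--Esseen theorem, the sum falls strictly on either side of $s_z$ with probability $\Omega(1)$. In at least half of the intervals, a random paper has its type outside the giant component with probability $o(1)$. Consider such an interval and two random papers from $[0,1]$. With probability $\Omega(1/m^2)$, the first is in the left half of the interval with rank sum above $s_z$, the second is in the right half with rank sum below $s_z$, and both types are in the component. The rule misorders this pair. Summing over the intervals gives error $\Omega(1/m)$.

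For the upper bound, let $\psi$ truncate a number to $[-3w,3w]$. For $z\in[0,1]$, define
\[
T_z(\sigma)=\frac1k\sum_{l=1}^k\psi(\sigma_l-kz)-\frac12\,\E[\psi(J^*-kz)].
\]
The second term cancels the contribution of the redrawn case, up to $O(1)$. So, for paper $x$, the mean of $T_z$ is $k(x-z)/2+O(1)$ if $k|x-z|\leq2w$. Otherwise, the mean has the sign of $x-z$ and absolute value at least $w/2-O(1)$. Hence, there is a constant $C$ such that, for $|x-z|\geq C/k$, the mean has the sign of $x-z$ and absolute value at least $\min\{k|x-z|,w\}/4$. Hoeffding's inequality then gives
\[
\Pr[\sgn T_z\neq\sgn(x-z)]\leq\exp\left(-\frac{k}{288}\min\left\{\frac{k|x-z|}{w},1\right\}^2\right).
\]
Let $\hat x(\sigma)$ be the measure of $\{z\in[0,1]:T_z(\sigma)>0\}$. Integrating over $z$, we get $\E|\hat x-x|=O(1/k+wk^{-3/2})=O(\log k/k)$.

Sort the types by $\hat x$. If two papers $X$ and $X'$ are misordered, then $|X-X'|$ is at most twice the estimation error of one of them. The other paper is uniform and independent of it. So, the error of this rule is at most $8\,\E|\hat x-X|$.
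\end{proof}

\section{Computing optimal rules for almost perfect graders}\label{sec:hard}
We call a noise matrix {\em almost perfect} if it describes a grader who returns the correct ranking with probability at least $1-2^{-k}$ and otherwise exchanges one pair of papers. Matrices are given by rational entries written in binary.

\begin{theorem}\label{thm:hard}
Given a noise matrix and two types $\sigma\neq\tau$, it is $\PNEXP$-complete, under polynomial-time many-one reductions, to decide whether some optimal type-ordering rule has $\sigma\succ\tau$. The problem remains hard when the matrix is almost perfect and all optimal rules agree on $\sigma$ and $\tau$.
\end{theorem}

We first construct graders whose margins are prescribed by a quadratic polynomial. We then use this polynomial to encode independent sets in an exponentially large graph.

\subsection{Prescribing the margins}\label{subsec:margins}
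Let $w\geq1$ be an integer and $m=2w+1$. We call the integers $-w,\dots,w$ {\em offsets}. For a vector $\alpha$ of non-negative integers indexed by the offsets, let $|\alpha|$ be the sum of its entries. There are $T=\binom{m+2}{2}$ vectors with $|\alpha|\leq2$. If $o$ is the $r$-th offset, where $r\in[m]$, set $e_o=T(r+3mr^2)$. Two numbers are determined by their sum and the sum of their squares. Therefore,
\[
\mathcal E=\{\alpha\cdot e:|\alpha|\leq2\}
\]
consists of $T$ distinct multiples of $T$. Let $E=\max\mathcal E$, $D=2E+T$, and $\Delta=E+D+1$. The bundle size $k$ is the least prime above $(m+1)\Delta$, which is polynomial in $w$.

The rank with offset $o$ is $(k+1)/2+o\Delta$. These $m$ ranks are {\em active}. A type is {\em active} if all its ranks are active and their offsets sum to zero. We describe an active type by the vector $c(\sigma)$ that counts the occurrences of each offset. We also use
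\[
a=\frac{k(k-1)}2,\qquad t=\frac{x}{1-x},\qquad v=\frac1{4x(1-x)}=\frac{t+2+t^{-1}}4,\qquad\rho=v^{-a}.
\]
Note that $a\geq k\Delta$. The active types belong to the {\em middle Borda class}, which is defined by $\sum_l(\sigma_l-1)=a$. With perfect graders, every type in this class has $\theta_\sigma=\pi_\sigma\rho$, where
\[
\pi_\sigma=4^{-a}N(\sigma)\prod_{l=1}^k\binom{k-1}{\sigma_l-1}.
\]

The reflection $x\mapsto1-x$ changes the sign of $\langle\cdot,\cdot\rangle$. So, $\langle f,g\rangle=0$ whenever $f$ and $g$ are both symmetric about $1/2$. We will first give the active types different symmetric posteriors, which keeps all their margins at zero. A much smaller asymmetric perturbation then determines the margins, to first order, through a linear map. The next lemma shows that this map is surjective.

\begin{lemma}\label{lem:linear}
For any numbers $(y_{n,n'})_{n,n'\in\mathcal E}$, there is a function $U=(1-2x)\sum_{j=1}^Dh_jv^j$ such that $\langle U\rho v^n,\rho v^{n'}\rangle=y_{n,n'}$ for all $n,n'\in\mathcal E$. The coefficients $h_j$ can be obtained from $y$ by a rational linear map that is computable in time polynomial in $w$.
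\end{lemma}

\begin{proof}
Let $I(p)=\int_0^1v^{-p}\ud x$, so that $I(0)=1$ and $I(p-1)=I(p)(p+1/2)/p$. The function $(1-2x)v^{-p}$ has the antiderivative $F=v^{-p-1}/(4(p+1))$, which vanishes at $0$ and $1$. Using $\langle F',g\rangle=2\int_0^1Fg\ud x$, we obtain
\[
\langle(1-2x)v^j\rho v^n,\rho v^{n'}\rangle=\frac{I(2a+1-j-n-n')}{2(a+1-n-j)}=\frac{I(2a+1-j)}2\,R_{n,n'}(j),
\]
where
\[
R_{n,n'}(z)=\frac1{a+1-n-z}\prod_{l=0}^{n+n'-1}\frac{2a+3/2-l-z}{2a+1-l-z}.
\]
It suffices to show that the vectors $(R_{n,n'}(j))_{j\in[D]}$ are linearly independent. Gaussian elimination then gives the required map.

Suppose that $R=\sum\beta_{n,n'}R_{n,n'}$ vanishes at $1,\dots,D$. Multiply $R$ by
\[
\prod_{n\in\mathcal E}(a+1-n-z)\prod_{l=0}^{2E-1}(2a+1-l-z).
\]
The result is a polynomial of degree less than $T+2E=D$, so $R$ is identically zero. Assume that some coefficient is non-zero, and let $S$ be the largest value of $n+n'$ with $\beta_{n,n'}\neq0$. If $S=0$, then $R$ is a non-zero multiple of $R_{0,0}$, which is impossible. Otherwise $S\geq T$, and every smaller value of $n+n'$ is at most $S-T$. Consider the $T$ points $z=2a+1-l$ with $S-T\leq l<S$, all of which exceed $a+1$. Among the terms present in $R$, only those with $n+n'=S$ have a pole at these points, and these terms share the same product over $l$. Hence,
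\[
\sum_{n+n'=S}\frac{\beta_{n,n'}}{a+1-n-z}
\]
vanishes at $T$ points. It has at most $T$ terms, so its numerator has degree below $T$ and it vanishes identically. The terms have distinct poles, so all their coefficients are zero. This contradicts the choice of $S$.
\end{proof}

\begin{lemma}\label{lem:realize}
Given $w$ in unary and an integer polynomial $\Phi(c,c')$ of total degree at most two in $2m$ variables, we can compute in polynomial time an almost perfect $k\times k$ noise matrix with the following properties.
\begin{enumerate}
\item[(i)] Every optimal rule induces an optimal ordering of the active types.
\item[(ii)] There is $\zeta>0$ such that all active types $\sigma,\tau$ satisfy
\[
\left|\frac{M(\sigma,\tau)}{\zeta\pi_\sigma\pi_\tau}-\Phi(c(\sigma),c(\tau))+\Phi(c(\tau),c(\sigma))\right|<16^{-k}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L$ be the input length. We use a small parameter $\lambda>0$ and set $\varepsilon=\lambda^2$ and $\delta=\varepsilon^3$. Apart from normalizing factors, the expressions below are polynomials in $x$ and $\lambda$ of degree $\mathrm{poly}(L)$, with coefficients bounded by $2^{\mathrm{poly}(L)}$. In this proof, $O(\cdot)$ hides factors $2^{\mathrm{poly}(L)}$ that do not depend on $\lambda$, $x$, or the types. All our requirements on $\lambda$ are therefore met by $\lambda=2^{-p(L)}$ for a sufficiently large fixed polynomial $p$.

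We begin with the definition of the grader. Using the notation $\binom c\alpha=\prod_o\binom{c_o}{\alpha_o}$, write
\[
\Phi(c,c')=\sum_{|\alpha|+|\alpha'|\leq2}\Phi_{\alpha,\alpha'}\binom c\alpha\binom{c'}{\alpha'}.
\]
Lemma~\ref{lem:linear} provides a function $U$, with coefficients of size $O(1)$, such that
\begin{equation}\label{eq:target}
\langle U\rho v^{\alpha\cdot e},\rho v^{\alpha'\cdot e}\rangle=\varepsilon^{2-|\alpha|-|\alpha'|}\,\Phi_{\alpha,\alpha'}\qquad\text{whenever }|\alpha|+|\alpha'|\leq2.
\end{equation}
Since $(1-2x)v=(t^{-1}-t)/4$, the function $U$ is a linear combination of $t^{-D},\dots,t^D$. Add to it an $O(1)$ multiple of $\sum_{|l|\leq D}t^l$ that makes all these coefficients non-negative, and call the result $G$. The difference $G-U$ is symmetric. For the active rank $i$ with offset $o$, we require
\begin{equation}\label{eq:row}
q_i=\frac1{Z_o}\,b_i\,(1+\varepsilon v^{e_o})(1+\delta G).
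\end{equation}
For $|l|<\Delta$, we have $i+l\in[k]$, and $b_it^l$ is a positive multiple of $b_{i+l}$. So, (\ref{eq:row}) defines non-negative entries $p_{ij}$, which vanish when $|i-j|\geq\Delta$. We choose $Z_o=1+O(\varepsilon)$ so that they sum to one. The entries with $j\neq i$ are $O(\varepsilon)$.

The grader makes at most one of the following exchanges in the correct ranking. For $i$ active and $j$ inactive, she exchanges positions $i$ and $j$ with probability $p_{ij}$. For $i$ and $i+1$ both inactive, she exchanges these two positions with probability $\lambda i(k-i)k^{4i}$. The total probability is $O(\lambda)$, which is at most $2^{-k}$ for small $\lambda$. Her noise matrix is almost perfect and its active rows satisfy (\ref{eq:row}).

We now prove (i). With perfect graders, suppose that $\sigma$ has a smaller rank sum than $\tau$. Then $\theta_\tau/\theta_\sigma$ is strictly increasing, and so $M(\sigma,\tau)>0$; this is the argument of \citet[Theorem 3]{CKV16}. On integer polynomials of degree less than $k^2$, the form $\langle\cdot,\cdot\rangle$ takes values that are multiples of $1/(2k^2)!$. Our grader changes each margin by $O(\lambda)$, so these margins stay positive. By Lemma~\ref{lem:blocks}, every optimal rule refines Borda and is optimal on the middle class.

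Within this class, only the exchanges of adjacent inactive positions matter to first order in $\lambda$. Since $b_{i+1}=\frac{k-i}{i}\,t\,b_i$, we have
\[
\frac{\theta_\sigma}{\pi_\sigma}=\rho+\lambda\rho\left(C_\sigma+\sum_ik^{4i}\left((k-i)^2d_i\,t+i^2d_{i+1}\,t^{-1}\right)\right)+O(\lambda^2).
\]
Here, $C_\sigma$ does not depend on $x$, and the sum is over those $i$ for which $i$ and $i+1$ are both inactive. Let $\kappa=\langle\rho,\rho t\rangle$. It is positive because $t$ is increasing, and hence it is at least $1/(2k^2)!$. By reflection, $\langle\rho,\rho t^{-1}\rangle=-\kappa$. Therefore,
\begin{equation}\label{eq:first}
\frac{M(\sigma,\tau)}{\pi_\sigma\pi_\tau}=\lambda\kappa\,(\varphi(\tau)-\varphi(\sigma))+O(\lambda^2),\qquad\text{where}\quad\varphi(\sigma)=\sum_ik^{4i}\left((k-i)^2d_i-i^2d_{i+1}\right).
\end{equation}

The integer $\varphi(\sigma)$ is zero for active types. Conversely, suppose that $\varphi(\sigma)=0$. Each coefficient of $k^{4i}$ has absolute value below $k^3$, so all of them vanish. As $k$ is prime, $i$ and $k-i$ are coprime. Thus, a non-zero solution of $(k-i)^2d_i=i^2d_{i+1}$ has $\max\{d_i,d_{i+1}\}\geq k^2/4>k$, which is impossible. Every inactive rank has an inactive neighbour, so $\sigma$ is active. By (\ref{eq:first}), Lemma~\ref{lem:blocks} applies to the three blocks $\varphi<0$, $\varphi=0$, and $\varphi>0$. This proves (i).

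For (ii), let $\sigma$ and $\tau$ be active, and set $\rho_\sigma=\rho\prod_o(1+\varepsilon v^{e_o})^{c_o(\sigma)}$. This function is symmetric. By (\ref{eq:row}), we have $\theta_\sigma=\pi'_\sigma\rho_\sigma(1+\delta G)^k$ for a constant $\pi'_\sigma=(1+O(\varepsilon))\pi_\sigma$. Expand in $\delta$ and drop the terms that pair two symmetric functions. We get
\[
\frac{M(\sigma,\tau)}{\pi'_\sigma\pi'_\tau}=k\delta\left(\langle U\rho_\sigma,\rho_\tau\rangle-\langle U\rho_\tau,\rho_\sigma\rangle\right)+O(\delta^2).
\]
Furthermore, $\rho_\sigma=\sum_\alpha\varepsilon^{|\alpha|}\binom{c(\sigma)}\alpha\rho v^{\alpha\cdot e}$, so (\ref{eq:target}) yields
\[
\langle U\rho_\sigma,\rho_\tau\rangle=\varepsilon^2\,\Phi(c(\sigma),c(\tau))+O(\varepsilon^3).
\]
With $\zeta=k\delta\varepsilon^2$, the left-hand side in (ii) is $O(\varepsilon)$. This is below $16^{-k}$ for small $\lambda$.
\end{proof}

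\subsection{Encoding independent sets}\label{subsec:encoding}
A {\em succinct graph} has node set $[n]$, where $n$ is written in binary, and is given by a circuit that decides adjacency. The next lemma follows from standard arguments, which we include in Appendix~\ref{app:succinct}.

\begin{lemma}\label{lem:succinct}
Given a succinct graph and a node $i^*$, it is $\PNEXP$-hard to distinguish the case that $i^*$ belongs to every maximum independent set from the case that it belongs to none.
\end{lemma}

We turn the graph into an ordering problem whose rewards are bilinear. Its {\em items} are the {\em posts} $\mathsf p_i$, the {\em switches} $\mathsf s_i$, and the {\em tokens} $\mathsf t_{ij}$, for $i,j\in[n]$. In an ordering of the items, the {\em gap} of a switch or token is the number of posts ahead of it. Each such item has one or two {\em allowed} gaps:
\begin{itemize}
\item for $\mathsf s_i$, the gaps $i-1$ and $i$;
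\item for $\mathsf t_{ij}$ with $i,j$ non-adjacent (including $i=j$), the gap $i$;
\item for $\mathsf t_{ij}$ with $i,j$ adjacent, the gaps $i$ and $j$ if $i<j$, and the gap $0$ if $i>j$.
\end{itemize}
Every gap $i\in[n]$ is allowed for exactly $n$ tokens. If item $u$ has the allowed gaps $g'$ and $g''$, possibly equal, let $V_u(g)=(g-g')^2(g-g'')^2$. Let $r_u=2$ for tokens and $r_u=1-2n$ for switches. The reward $R(u,u')$ for placing $u$ anywhere ahead of $u'$ is
\begin{align*}
R(\mathsf p_i,\mathsf p_j)&=200n^{13}j,\\
R(\mathsf p_i,u)&=r_u-20n^5\left(V_u(i)-V_u(i-1)\right)\qquad\text{for a switch or token }u,\\
R(\mathsf t_{ij},\mathsf s_l)&=2,
\end{align*}
and zero in all other cases. For every $u'$, the reward $R(\mathsf p_i,u')$ is a polynomial of degree at most three in $i$. Hence,
\begin{equation}\label{eq:bilinear}
R(u,u')=\sum_{l=0}^4A_l(u)B_l(u')
\end{equation}
for integer functions $A_l$ and $B_l$ that are computable in polynomial time. Here, for $l\leq3$, the function $A_l$ equals $i^l$ on $\mathsf p_i$ and zero on non-posts, and $A_4$ is the indicator of tokens.

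\begin{lemma}\label{lem:items}
In every ordering of the items that maximizes the total reward, the nodes $i$ with $\mathsf p_i$ ahead of $\mathsf s_i$ form a maximum independent set.
\end{lemma}

\begin{proof}
There are fewer than $9n^4/2$ pairs of items. The rewards that do not involve two posts have absolute value at most $22n^9$, so their total varies by less than $200n^{13}$. Thus, the posts appear in increasing order. An item $u$ in gap $g$ then collects $r_ug-20n^5(V_u(g)-V_u(0))$ from the posts. The total of the terms $r_ug$ and the token--switch rewards varies by less than $20n^5$. So, all items are in allowed gaps. Within a gap, the tokens precede the switches.

Say that node $i$ is {\em on} if $\mathsf s_i$ is in gap $i$. A token in gap $g$ gains $2g$ from the posts, beyond a constant, and $2(n-g)$ from the switches $\mathsf s_l$ with $l>g$. It gains two more exactly when $g\geq1$ and $g$ is on. Let $\ell_i$ be the number of tokens in gap $i$. Up to a constant, the total reward is
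\[
\sum_{i\text{ on}}(2\ell_i-2n+1).
\]
A term equals $1$ if $\ell_i=n$, and is negative otherwise. Two adjacent nodes cannot both have $\ell_i=n$, because they share a token. Conversely, the gaps of any independent set can be filled simultaneously. The lemma follows.
\end{proof}

\subsection{Completing the reduction}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We begin with membership. The margins can be computed in exponential time, and they have a common denominator of polynomial bit length. Deciding whether some ordering with $\sigma\succ\tau$ reaches a given sum of margins is therefore in $\NEXP$. Binary search finds the largest such sum with polynomially many queries. We do the same for $\tau\succ\sigma$ and compare the results.

For hardness, take an instance from Lemma~\ref{lem:succinct}, and give its items distinct binary names of equal length. Build a circuit of AND and NOT gates that accepts exactly these names and outputs the numbers $A_l$ and $B_l$ in two's complement. Let $g$ be its number of wires. Each item corresponds to exactly one consistent and accepting assignment $z\in\{0,1\}^g$ to the wires. The numbers $A_l$ and $B_l$ are linear functions of $z$.

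Apply the definitions of Section~\ref{subsec:margins} with $w=4g-2$. We encode each $z\in\{0,1\}^g$ by an active type, its {\em codeword}. For $r\in[g]$ and $o=2r-1$, the codeword has three ranks with offsets $o,o,-2o$ if $z_r=1$, and $-o,-o,2o$ if $z_r=0$. Its other $k-3g$ ranks have offset $0$. Different wires use different offsets, and opposite offsets have equal binomial coefficients. Hence, $\pi_\sigma$ is the same for all codewords. We call a codeword {\em valid} if it corresponds to an item.

For an arbitrary count vector $c$, put $z_r=c_{-2(2r-1)}$. On codewords, each count $c_o$ equals an integer affine function $\ell_o(z)$. So,
\[
Q_0(c)=\sum_rz_r(z_r-1)+\sum_o(c_o-\ell_o(z))^2
\]
is zero on codewords and at least one on all other active types. Let $Q_1$ be the sum of the following terms: $z_rz_s-2z_rz_u-2z_sz_u+3z_u$ for each gate $z_u=z_r\wedge z_s$, then $(z_r+z_u-1)^2$ for each gate $z_u=\neg z_r$, and finally $1-z_u$ for the accepting wire $u$. On codewords, $Q_1$ is a non-negative integer that vanishes exactly on the valid ones. Choose an integer $K_0$ that exceeds $|Q_1|$ on $[0,k]^m$. Then $Q=K_0Q_0+Q_1$ is zero on valid codewords and at least one on all other active types. Set
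\[
\Phi(c,c')=\sum_{l=0}^4A_l(c)B_l(c')+K_1Q(c'),
\]
where the integer $K_1$ exceeds twice the absolute value of the sum on $[0,k]^{2m}$. Both constants can be chosen with polynomially many bits, and $\Phi$ has total degree two. Let $P$ be the noise matrix given by Lemma~\ref{lem:realize}.

By property (ii), every valid codeword has a positive margin over every other kind of active type. By property (i) and Lemma~\ref{lem:blocks}, every optimal rule is optimal on the valid codewords. On these, the factor $\zeta\pi_\sigma\pi_\tau$ is constant, and there are fewer than $16^k/2$ pairs. By (ii) and (\ref{eq:bilinear}), the sum of margins divided by this factor differs by less than $1/2$ from the integer
\[
\sum_{u\succ u'}\left(R(u,u')-R(u',u)\right).
\]
This integer is twice the total reward minus a constant. So, every optimal rule maximizes the total reward. By Lemma~\ref{lem:items}, if $i^*$ is in every maximum independent set, then all optimal rules put the codeword of $\mathsf p_{i^*}$ ahead of that of $\mathsf s_{i^*}$. If $i^*$ is in none, they all do the opposite.
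\end{proof}

\begin{corollary}\label{cor:time}
Unless $\EXP=\NEXP$, no deterministic algorithm finds an optimal type-ordering rule in time polynomial in $|\calT_k|$ and the input length. Nor can such an algorithm find a rule with error at most $(1+\varepsilon)\OPT$ in time polynomial in these quantities and $1/\varepsilon$. The same holds for randomized algorithms unless $\NEXP\subseteq\mathrm{BPEXP}$.
\end{corollary}

\begin{proof}
Let $L$ be the input length, so that $|\calT_k|\leq2^{O(L)}$. By (\ref{eq:err}), distinct errors differ by at least $2^{-\mathrm{poly}(L)}$. Hence, a suitable $\varepsilon=2^{-\mathrm{poly}(L)}$ forces optimality. If the guarantee holds only in expectation, Markov's inequality gives optimality with probability at least $0.9$. In each case, the problem of Theorem~\ref{thm:hard} would be solved in time $2^{\mathrm{poly}(L)}$.
\end{proof}

\section{Nearly optimal rules in polynomial time}\label{sec:ptas}
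We now show that the difficulty disappears once a fixed relative loss is allowed. Since the types are too many to list, we represent a rule by a circuit that compares any two of them.

\begin{theorem}\label{thm:ptas}
For every fixed $\varepsilon>0$, there is a randomized algorithm that receives a noise matrix, runs in expected polynomial time, and outputs a circuit for a type-ordering rule $\succ$ with $\E[\err(\succ)]\leq(1+\varepsilon)\OPT$.
\end{theorem}

We use the following result of \citet{KS07}. Consider non-negative weights with $w_{ij}+w_{ji}=1$ for all $i\neq j$. For every fixed $\varepsilon>0$, one can find in polynomial time an ordering whose expected cost $\sum_{i\text{ before }j}w_{ij}$ is at most $1+\varepsilon$ times the minimum. We apply this to a sample of types. We then gradually replace the ordering of the sample by linear classifiers, using steps similar to those of \citet{FW56}.

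\begin{proof}
Let $Y\in\{0,\dots,k^2-k\}$ be the total number of better papers that a random paper meets in its $k$ bundles. Given $X=x$, the probability of type $\sigma$ together with $Y=y$ equals $x^y(1-x)^{k^2-k-y}$ times the coefficient of $t^y$ in
\[
N(\sigma)\prod_{l=1}^k\sum_{j=1}^kp_{\sigma_lj}\binom{k-1}{j-1}t^{j-1}.
\]
So, $X$ and the type are independent given $Y$. Also, the vector $f_\sigma=(\Pr[Y=y\mid\sigma])_y$ and the numbers $g(y,y')=\Pr[X>X'\mid Y=y,Y'=y']$ are computable in polynomial time. Two random papers have $Y=Y'$ with probability at least $1/k^2$. In that event, every rule misorders them with probability $1/2$. Hence, $\OPT\geq1/(2k^2)$.

Let $B$ be the least power of two above $Ck^2/\varepsilon$, for a large constant $C$. We will place the papers in $B$ ordered buckets. A {\em placement} is a distribution over pairs $(y,b)$ with $b\in[B]$. Define the cost of $(y,b)$ and $(y',b')$ to be $g(y,y')$ if $b<b'$, to be $g(y',y)$ if $b>b'$, and to be $1/2$ if $b=b'$. Extend it to a symmetric bilinear form $\Psi$. Let $[\sigma,b]$ denote the placement with bucket $b$ and with $y$ distributed as $f_\sigma$.

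Sample $n=k^7B^5$ independent types $\sigma^1,\dots,\sigma^n$. This takes expected polynomial time, since the true ranks of a paper are determined by a random ordering of $k^2-k+1$ papers. Let $w_{ij}$ be the probability that paper $i$ is worse than paper $j$, given their types. An optimal rule orders the sample with expected cost $\binom n2\OPT$. Run the scheme of \citet{KS07} with accuracy $\varepsilon/2$, and cut its ordering into $B$ equal buckets. If paper $i$ lands in bucket $b^i$, the placement $\mu_0=\frac1n\sum_i[\sigma^i,b^i]$ satisfies
\begin{equation}\label{eq:start}
\E[\Psi(\mu_0,\mu_0)]\leq(1+\varepsilon/2)\OPT+\frac1{2B}.
\end{equation}

For $s=1,\dots,B$ and any type $\sigma$, let $a_s(\sigma)$ be the least bucket $b$ that minimizes $\Psi([\sigma,b],\mu_{s-1})$, and set
\[
\nu_s=\frac1n\sum_{i=1}^n[\sigma^i,a_s(\sigma^i)],\qquad\mu_s=\mu_{s-1}+\frac{\nu_s-\mu_0}B.
\]
The choice of $a_s$ gives $\Psi(\nu_s-\mu_0,\mu_{s-1})\leq0$. Also, $\Psi(\nu_s-\mu_0,\nu_s-\mu_0)\leq2$, because costs lie in $[0,1]$. So, each step increases $\Psi(\mu_s,\mu_s)$ by at most $2/B^2$. At the end, $\mu_B=\frac1B\sum_s\nu_s$ and
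\begin{equation}\label{eq:end}
\Psi(\mu_B,\mu_B)\leq\Psi(\mu_0,\mu_0)+2/B.
\end{equation}

Let $\nu_s^*$ be the average of $[\sigma,a_s(\sigma)]$ over the type of a fresh random paper, and let $\mu^*=\frac1B\sum_s\nu_s^*$. Each set $\{\sigma:a_s(\sigma)=b\}$ is defined by $B-1$ linear inequalities on $f_\sigma$. There are fewer than $4^k$ vectors $f_\sigma$, in dimension at most $k^2$. By Sauer's lemma, only $2^{O(k^3B)}$ sets $S$ of types can be defined in this way. Apply Hoeffding's inequality and a union bound to all the functions $\sigma\mapsto f_\sigma(y)\mathbf 1[\sigma\in S]$. The largest difference between a sample average and the corresponding expectation has mean $O(\sqrt{k^3B/n})$. Summing over the at most $k^2B$ coordinates, we obtain
\begin{equation}\label{eq:generalize}
\E\|\mu^*-\mu_B\|_1=O\left(k^2B\sqrt{k^3B/n}\right)=O(1/B).
\end{equation}

Finally, draw a pairwise independent uniform hash function $h:\calT_k\to[B]$, such as a random affine map over $\mathrm{GF}(2)$. Put type $\sigma$ in bucket $a_{h(\sigma)}(\sigma)$. Order the types by bucket, and toss one coin to choose between the lexicographic order and its reverse inside the buckets. This rule has a circuit of polynomial size.

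Fix the sample and the functions $a_s$. Over the choice of $h$ and the coin, two papers of distinct types $\sigma$ and $\tau$ are misordered with probability
\[
\frac1{B^2}\sum_{s,s'}\Psi([\sigma,a_s(\sigma)],[\tau,a_{s'}(\tau)]).
\]
The formula is also correct for $\sigma=\tau$, because $\Psi([\sigma,b],[\sigma,b'])=1/2$ for all $b$ and $b'$. So, the conditional expected error is $\Psi(\mu^*,\mu^*)$. By (\ref{eq:start}), (\ref{eq:end}), and (\ref{eq:generalize}), the expected error is at most $(1+\varepsilon/2)\OPT+O(1/B)$. This is at most $(1+\varepsilon)\OPT$ when $C$ is large enough.
\end{proof}

\section{Open problems and further research}\label{sec:open}
We have shown that optimal type-ordering rules are intractable to compute in general, and that they can be approximated within any fixed factor above one. Our approximation scheme uses far too many samples to be practical. It would be useful to know how close to optimal one can get with a simple ordering, such as the one by posterior mean.

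The giant component of Theorem~\ref{thm:giant} relies on the presence of very unreliable graders. Does it also appear when all Mallows graders have the same fixed quality? Our proof gives no useful bound on the bundle size at which it emerges, and it says nothing about noise matrices measured in a classroom.

Finally, we have considered only the objective that counts all pairs equally. Our hardness result applies when a general bivariate objective is part of the input, since ours is a special case. Our approximation scheme needs the identity $w_{ij}+w_{ji}=1$, which fails for objectives that focus on the best students or ignore close pairs. We do not know whether it extends to them.

\appendix

\section{Estimates for Mallows and RUM graders}\label{app:estimates}
\begin{proof}[Proof of Lemma~\ref{lem:rum}]
We orient values and scores so that smaller is better. Given the quality $\xi$, the value--score pairs of the papers are independent. Their distribution does not change when value and score are exchanged. So, the noise matrix is symmetric, and we may generate the scores first.

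Let $S_1<\dots<S_k$ be sorted uniform scores. Give each position $l$ an independent coin and an independent uniform number $U_l$. With probability $\xi$, the position is kept and has value $S_l$. Otherwise, it is redrawn and has value $U_l$. Then $J_i$ is the rank of the value at position $i$. Averaged over $\xi$, this position is kept with probability $1/2$. The following arguments hold uniformly in $\xi$.

Suppose that position $i$ is kept. Given the scores, $J_i-1$ is a sum of $k-1$ independent indicators with total mean $\xi(i-1)+(1-\xi)(k-1)S_i$. Since $\E[S_i]=i/(k+1)$, we get $\E[J_i]=i+O(1)$. Hoeffding's inequality, applied to the number of scores below a threshold, gives $|kS_i-i|\leq\frac13\sqrt{k}\ln k$ except with negligible probability. A second application, to the indicators, gives the bound on $|J_i-i|$.

Suppose that position $i$ is redrawn. Generate a dummy value for it, using a new coin and a new uniform number. As an unordered set, the dummy and the other $k-1$ values form a uniform sample of size $k$ that is independent of $U_i$. The rank $J^*$ of $U_i$ among these $k+1$ numbers is uniform. Deleting the dummy lowers it by at most one.
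\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimates}]
We have $q_i(x)=\E[b_{J_i}(x)]$. Set $b_0=b_{k+1}=0$. We use three facts about binomial probabilities.
\begin{enumerate}
\item[(B1)] If $|j-kx|\geq k^{3/5}$, then $b_j(x)$ is negligible, by Hoeffding's inequality.
\item[(B2)] If $x\in[\gamma,1-\gamma]$ and $|j-j'|\leq3k^{1/3}$, then $b_j(x)\leq(1+o(1))b_{j'}(x)+k^{-\omega(1)}$. Indeed, unless (B1) applies, each ratio of consecutive terms between $j$ and $j'$ is $1+O(k^{-2/5})$.
\item[(B3)] If $|j-i|\leq\sqrt{k}\ln k$, the integral of $b_j$ over the window in (c) is $(1-o(1))/k$. Indeed, $kb_j$ is a probability density with mean $j/(k+1)$ and variance below $1/k$.
\end{enumerate}

We start with RUM graders and use Lemma~\ref{lem:rum}. By (B2), the redrawn case contributes $(1/2+o(1))/k$ to $q_i(x)$ for $x\in[\gamma,1-\gamma]$. This proves (a). For every $x$, that case contributes at most $1/(k+1)$. When $|x-i/k|\geq\gamma$, the kept case contributes a negligible amount by (B1). This proves (b). The kept case and (B3) prove (c).

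For (d), exchange the coins and the numbers $U_l$ of positions $i$ and $i+1$, leaving the scores in place. This preserves the distribution. The new value of $J_{i+1}$ differs from the old value of $J_i$ by at most one plus the number of $U_l$ in $(S_i,S_{i+1})$. This interval is longer than $(\ln k)^2/k$ with probability $(1-(\ln k)^2/k)^k$, which is negligible. By a Chernoff bound, the difference is therefore at most $k^{1/3}$ except with negligible probability. Applying (B2) in both directions proves (d), since the negligible terms are absorbed by (a).

We turn to Mallows graders. Write $(1-\xi)/\xi=e^{-\beta}$, so that $\Pr[\beta\leq s]=\tanh(s/2)$. Exchanging two adjacent positions, or two papers with adjacent true ranks, changes the number of inversions by one. So, in the noise matrix for a fixed $\beta$, horizontally or vertically adjacent entries differ by a factor of at most $e^\beta$. We also use Theorem 1.1 of \citet{BP15}, which states that $\Pr[|J_i-i|\geq s\mid\beta]\leq2e^{-\beta s}$ for every integer $s\geq1$.

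With probability $\Omega(1/k)$, we have $\beta\leq1/k$, and then every entry is at least $1/(ek)$. This proves (a). For (b), let $\beta_0=(\ln k)^2/k$. If $\beta\leq\beta_0$, at least $1/\beta_0$ entries of each row are within a factor $e$ of its largest entry. All entries are then at most $e\beta_0$, so these graders contribute $O(\beta_0^2)$ to $q_i(x)$. The other graders have $|J_i-i|\leq\gamma k/2$ except with negligible probability. By (B1), their contribution is negligible when $|x-i/k|\geq\gamma$.

Finally, $\beta\geq k^{-1/4}$ holds with probability $1-o(1)$. For these graders, $|J_i-i|\leq k^{1/3}$ for all $i$, except with negligible probability. Now, (B3) proves (c). By (B2), their contributions to $q_i(x)$ and $q_{i+1}(x)$ agree up to a factor $1+o(1)$ and a negligible term. The contributions of the remaining graders agree up to a factor $\exp(k^{-1/4})$. Together with (a), this proves (d).
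\end{proof}

\section{Independent sets in succinct graphs}\label{app:succinct}
We use the $\NEXP$-completeness, under polynomial-time many-one reductions, of succinct 3SAT \citep{PY86,P94}. In this problem, the number of clauses is written in binary and a circuit outputs each clause from its index. The treatment of the oracle answers follows \citet{K88}.

\begin{proof}[Proof of Lemma~\ref{lem:succinct}]
Consider a polynomial-time machine with an $\NEXP$ oracle, and fix its input. We may assume that it makes exactly $p$ queries and obeys its time bound, whatever answers it receives. Call a string in $\{0,1\}^p$ {\em feasible} if, in the run with these answers, every query answered by $1$ belongs to the oracle. The true answer string is feasible. Any other feasible string first departs from it by replacing a $1$ with a $0$. So, the true string is the largest feasible one, read as a binary number.

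For each outcome $o\in\{\mathrm{accept},\mathrm{reject}\}$ and each $0\leq s<2^p$, ask whether some feasible string of value at least $s$ leads to $o$. This question is in $\NEXP$. Let $n_o$ be the number of values $s$ with a positive answer. The true outcome has the strictly larger $n_o$.

Reduce each question to succinct 3SAT, and repeat clauses so that all formulas have the same number $K\geq2$ of clauses. Following \citet{K72}, form the graph on the occurrences of literals in which two occurrences are adjacent if they share a clause or are complementary. Its independence number is $K$ if the formula is satisfiable, and smaller otherwise. Add $K-1$ pairwise non-adjacent nodes, each adjacent to all the old ones. Now, the independence number is $K$ or $K-1$, respectively.

Let $\Gamma_o$ be the disjoint union of these graphs over all $s$, together with one isolated node. Its independence number is $2^p(K-1)+n_o+1$. Join every node of $\Gamma_{\mathrm{accept}}$ to every node of $\Gamma_{\mathrm{reject}}$, and let $i^*$ be the isolated node that was added to $\Gamma_{\mathrm{accept}}$. Every maximum independent set lies in the graph of the true outcome and contains its added node. So, $i^*$ is in all of them if the machine accepts, and in none otherwise. Adjacency is decidable in polynomial time from the input and the names of the two nodes. Hence, a circuit for the graph can be built in polynomial time.
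\end{proof}

\end{document}
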